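# Beyond Weighted Scores: A Characterization of Continuous, Normal, Sybilproof Wagering Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambert et al. (2015) showed that, for a binary event, weighted-score mechanisms are the only twice continuously differentiable wagering mechanisms that are anonymous, truthful, normal, sybilproof and homogeneous. We characterize the mechanisms with these five properties for any finite number of outcomes, assuming only continuity in the reports. Each is the sum of a round robin of bilateral bets and a mixture of fixed-odds markets, whose weights may be signed generalized functions. The decomposition is unique once normalized, and it is determined by the three-player games. For a binary event we describe the class explicitly and find its Pareto frontier, with payoffs evaluated under each player's own belief. No weighted-score mechanism lies on this frontier. In particular, a simple *short-side* version of the Brier betting mechanism has all five properties and makes every player strictly better off whenever the reports are not unanimous.

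**Keywords:** wagering mechanism, scoring rule, sybilproofness, fixed-odds betting, integral geometry

**JEL classification:** D47, D82

## 1 Introduction

A group of people disagree about an uncertain outcome, and each is willing to risk some money on her opinion. A wagering mechanism collects a forecast and a wager from each of them and redistributes the wagers once the outcome is known. Its designer wants honest forecasts, no subsidy, and no reward for opening several accounts.

The standard solution is the weighted-score mechanism of Lambert et al. (2008, 2015). It pays each player according to the difference between her score and the wager-weighted average score. Those authors proved that no other smooth mechanism for a binary event satisfies five natural axioms. They also observed that the mechanism leaves much of the money idle. If two players wager a dollar each and are certain of opposite outcomes, the Brier betting mechanism moves only fifty cents. Because of the uniqueness theorem, low stakes have looked like a cost of the axioms.

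Part of this cost is due to smoothness instead. We keep the five axioms, weaken smoothness to continuity in the reports, and allow any finite number of outcomes. The results are as follows.

- **Structure (Theorem 1).** Every such mechanism combines two institutions. One is a round robin, in which each pair of players settles a bilateral bet. The other is a mixture of fixed-odds markets, in which the volume of each market depends only on how the wagers divide between its two sides. With three or more outcomes, the mixture must be read in a signed, generalized sense.
- **Three players suffice (Corollary 1).** Two such mechanisms that agree for three players agree for any number. Two players suffice exactly when the event is binary.
- **The frontier (Theorems 2 and 3).** For a binary event we list all the mechanisms, and all those that are undominated within the class. Every weighted-score mechanism is dominated. The Brier betting mechanism has a unique best improvement, which moves the whole dollar in the example above.
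- **The place of weighted scores (Theorem 4).** Within the class, and for any finite number of outcomes, one continuous derivative forces a weighted-score mechanism. So does truthfulness for players who believe that other people's reports are correlated with the outcome.

The last result marks the scope of the improvement. It is available when beliefs are immutable, the setting for which wagering mechanisms were designed.

After reviewing the literature in Section 2, we present the short-side mechanism in Section 3 and the two institutions in Section 4. Section 5 proves the characterization. Section 6 treats binary events, and Section 7 draws further consequences.

## 2 Background and Related Work

Kilgour and Gerchak (2004) introduced self-financed scoring rules. Lambert et al. (2008, 2015) added wagers and proved uniqueness under smoothness. Our axioms are those of Theorem 2 of the 2015 paper. That result is sometimes quoted as a consequence of the axioms alone (for example, by Cummings et al., 2016). We contradict neither it nor Theorem 1 of the same paper, which imposes stronger, distance-based accuracy axioms.

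Later designs change the requirements. Chen et al. (2014) remove arbitrage by relaxing budget balance and normality. Freeman et al. (2017) show that unconstrained Pareto optimality conflicts with truthfulness, individual rationality and weak budget balance, and they raise the stakes with a weakly truthful clinching auction. Freeman and Pennock (2018) give up truthfulness, Chen et al. (2019) randomize payoffs, and Luo et al. (2026) accept a bounded deficit. Our improvements are deterministic and raise expected payoffs under the original axioms.

Several ingredients are classical. Schervish (1989) writes binary proper scoring rules as mixtures of threshold bets. Hagerty and Rogerson (1987) and Čopič and Ponsatí (2016) represent dominant-strategy bilateral trade by random posted prices, and the two-player step of our Theorem 2 is an analog of their result. Barberà and Jackson (1995) characterize strategy-proof exchange through trade in fixed proportions with rationing, on a different preference domain.

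For more outcomes, Galichon (2021) observed that smooth implementable rules satisfy the equation of John (1938). We solve a system that contains this equation. Representation by signed measures on hyperplanes, and smoothing to obtain densities, are ideas from Hilbert's fourth problem (Pogorelov, 1979; Szabó, 1986). Our round-robin term is analogous to the asymmetric metrics discussed by Álvarez Paiva (2013). We use no theorem from that literature.

## 3 The Short-Side Mechanism

There are $d+1\ge2$ outcomes, identified with the vertices of
$$\Delta=\{y\in\mathbb R^d: y\ge0,\ \textstyle\sum_a y_a\le1\}.$$
Beliefs are points of $\Delta$, and $D$ denotes the interior of $\Delta$. An outcome-contingent payment extends uniquely to an affine function on $\mathbb R^d$, whose value at $y\in\Delta$ is its expectation under $y$. Its gradient is called its *slope*.

Player $i$ submits a report $p_i\in\Delta$ and a wager $w_i>0$. Write $W=\sum_j w_j$ and $\omega_i=w_i/W$. A *wagering mechanism* specifies, for every number $n$ of players, net payoffs $\Pi_i(p,w;y)$ that are affine in $y$ and satisfy
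$$\sum_i\Pi_i=0,\qquad \Pi_i(p,w;y)\ge-w_i\quad\text{for } y\in\Delta .$$
We call these conditions *budget balance* and the *loss bound*.

Wagers are rational numbers, so no regularity in $w$ is needed. A mechanism for real wagers that is continuous in them is determined by this restriction.

A payment $F(p;y)$ is *proper in* $p_j$ if, for every $y\in\Delta$ and all other reports, it is maximized at $p_j=y$. A mechanism is **admissible** if it is continuous in $p$ and has the following properties.

1. **Anonymity.** Permuting the players permutes their payoffs.
2. **Truthfulness.** $\Pi_i$ is proper in $p_i$.
3. **Normality.** $-\Pi_i$ is proper in $p_j$ for every $j\ne i$.
4. **Sybilproofness.** If two players with the same report merge and add their wagers, nobody else's payoff changes.
5. **Homogeneity.** Scaling all wagers scales all payoffs by the same factor.

Normality and budget balance imply truthfulness. Cutting all wagers into equal units shows that players with a common report divide their merged payoff in proportion to their wagers. Hence unanimous reports give zero payoffs, and an admissible mechanism is determined by its games with an even number of unit wagers.

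Given a continuous proper scoring rule $s(p;y)$ with values in $[0,1]$ for $y\in\Delta$, the *weighted-score mechanism* is
$$\Pi_i=w_i\Big(s(p_i;y)-\sum_j\omega_j s(p_j;y)\Big).$$
We say that $\Pi'$ *dominates* $\Pi$ if $\Pi'_i(p,w;p_i)\ge\Pi_i(p,w;p_i)$ for all $i,p,w$, with strict inequality somewhere.

For the rest of this section let $d=1$. Sort the reports so that $p_1\le\dots\le p_n$, and put $L_k=w_1+\dots+w_k$ and $H_k=W-L_k$. In the **short-side mechanism**, for each $k<n$, players $1,\dots,k$ pay players $k+1,\dots,n$ the possibly negative amount
$$\min(L_k,H_k)\,\big(s(p_{k+1};x)-s(p_k;x)\big),$$
where $x$ is the outcome. Each group shares its payment in proportion to wagers. The weighted-score mechanism is the same procedure with the smaller multiplier $L_kH_k/W$.

We use the following form of Schervish's (1989) theorem. A continuous binary scoring rule is proper if and only if
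$$s(p;y)=s(0;y)+\int_0^p(y-t)\,\gamma(dt)\tag{1}$$
for a finite atomless measure $\gamma\ge0$, namely the Stieltjes measure of its slope. It is strictly proper if and only if $\gamma$ charges every open interval. The Brier score has $\gamma=2\,dt$.

**Proposition 1.** *For a binary event, the short-side mechanism is admissible. Compared with the weighted-score mechanism for the same $s$, it gives each truthful player at least the same expected payoff, and it penalizes each misreport at least as much. If $s$ is strictly proper and the reports are not unanimous, every truthful player gains strictly.*

**Proof of Proposition 1:** Let $b(t)=\sum_{j:p_j>t}\omega_j$. The payoffs are
$$\Pi_i=w_i\int_0^1(y-t)\,\frac{\mathbf 1\{p_i>t\}-b(t)}{\max(b(t),1-b(t))}\,\gamma(dt).\tag{2}$$
Deleting the denominator gives the weighted-score payoffs. Continuity, budget balance and properties 1, 4 and 5 are immediate. The fraction lies in $[-1,1]$, while $\int t\,d\gamma\le1$ and $\int(1-t)\,d\gamma\le1$ by (1). This gives the loss bound.

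When $p_j$ crosses $t$ from below, $b(t)$ rises from some $b$ to $b'=b+\omega_j$. The fraction of any other player is either $\min(1,(1-b)/b)$ or $-\min(1,b/(1-b))$, and both are nonincreasing in $b$. Thus $-\Pi_i$ has the form (1) in $p_j$, which proves normality. Player $j$'s own fraction rises by
$$\frac{1-b'}{\max(b',1-b')}+\frac b{\max(b,1-b)}\ \ge\ 1-b'+b .$$
The right side is the corresponding rise under weighted scores, which proves the claim about misreports.

Finally, at $y=p_i$ the integrand of (2) is nonnegative. If $0<b(t)<1$ and $t\ne p_i$, it is positive and its denominator is less than one. □

If strict normality is wanted, it suffices to take $s$ strictly proper and average the two mechanisms. The average still dominates the weighted-score mechanism.

## 4 Construction of Round Robins and Fixed-Odds Markets

Return to general $d$. Weighted-score payoffs can be read either as pairwise transfers or as a mixture of threshold bets. The two readings generalize in different directions.

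A *bilateral rule* is a continuous payment $f(p,q;y)$ that is proper in $p$ and satisfies $f(q,p;y)=-f(p,q;y)$. Its **round robin** is
$$P[f]_i=w_i\sum_j\omega_j f(p_i,p_j;y).$$
It is budget balanced and has properties 1–5.

A *bet* is an affine function $\theta(y)=\xi\cdot y-t$ with $\xi\in S^{d-1}$. Let $\Theta\subset S^{d-1}\times\mathbb R$ be the open set of bets that vanish somewhere in $D$. Player $i$ *backs* $\theta$ if $\theta(p_i)>0$, and *lays* it otherwise. Let $b(\theta)$ be the backers' share of $W$.

Take one weight $K_b$ on $\Theta$ for each rational $b\in(0,1)$. The associated **mixture of fixed-odds markets** is
$$M[K]_i=w_i\int_\Theta\theta(y)\,\big(\mathbf 1\{\theta(p_i)>0\}-b(\theta)\big)\,K_{b(\theta)}(d\theta).\tag{3}$$
Bets with $b(\theta)\in\{0,1\}$ contribute nothing. In the market for $\theta$, the backers buy $Wb(1-b)K_b(d\theta)$ units from the layers, and each side shares pro rata. Since $\theta$ and $-\theta$ describe the same market, we always require
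$$K_{1-b}(-\theta)=K_b(\theta).$$

If the $K_b$ are bounded densities, $M[K]$ is continuous, is budget balanced, and has properties 1, 4 and 5. It is also normal, and hence truthful, if
$$K_b\ge0,\qquad (1-b)K_b\text{ is nonincreasing in }b,\qquad bK_b\text{ is nondecreasing in }b.\tag{4}$$
Indeed, under (4) a player who switches from laying to backing weakly lowers everyone else's position in $\theta$. A truthful player does so exactly when $\theta$ has positive expectation.

We also need (3) when the $K_b$ are generalized functions. From now on, "distribution" means a distribution in the sense of Schwartz. Let $\varphi\in C_c^\infty(D^n)$, and let $\sigma\in\{\pm1\}^n$ be nonconstant. The function
$$\theta\mapsto\int\varphi(p)\,\mathbf 1\{\operatorname{sgn}\theta(p_j)=\sigma_j\text{ for all }j\}\,dp$$
is smooth. It has compact support in $\Theta$, because the hyperplane $\{\theta=0\}$ must meet a fixed compact convex subset of $D$. Splitting (3) by sign pattern therefore defines $M[K]_i$ as a distribution on $D^n$.

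## 5 Axiomatic Approach

Our main result is that the axioms leave room for no third institution.

**Theorem 1.** *For any finite number of outcomes, a wagering mechanism that is continuous in the reports is admissible if and only if both of the following hold.*

*(a) There are a bilateral rule $f$ and distributions $K_b$ on $\Theta$, with $K_{1/2}=0$, such that for every $n$ and $w$*
$$\Pi=P[f]+M[K]\qquad\text{on }D^n.$$

*(b) For $j\ne i$, the slope $A_i$ of $\Pi_i$ is nonincreasing in $p_j$. That is, $(A_i(p)-A_i(p'))\cdot(p_j-p_j')\le0$ whenever $p$ and $p'$ differ only in report $j$.*

*The pair $(f,K)$ is unique and is determined by the three-player games. Every admissible mechanism is a limit, uniformly in $p$ for each $w$, of admissible mechanisms whose $K_b$ are bounded smooth densities.*

The proof has three parts. We first turn the incentive properties into linear differential equations. We then solve these equations for a single payoff function. Last, we impose anonymity, budget balance and sybilproofness. The standard facts about distributions that we use can be found in Hörmander (1990).

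### 5.1 Local Consequences of the Axioms

Let $F(p;y)=A(p)\cdot y+B(p)$, where $A$ and $B$ are distributions on $D^n$. Write $\partial_{j,a}$ for the derivative in coordinate $a$ of $p_j$, and $\nabla_j$ for the gradient in $p_j$. Call $F$ *stationary* if
$$\partial_{j,a}B=-\sum_e p_{j,e}\,\partial_{j,a}A_e\qquad\text{for all }j,a.\tag{5}$$
Equivalently, $\nabla_jF(p;y)$ vanishes at $y=p_j$.

**Lemma 1.** *If $F$ is continuous and, for each $j$, either $F$ or $-F$ is proper in $p_j$, then $F$ is stationary. For every stationary $F$:*

*(i) $\partial_{j,a}A_c$ is symmetric in $(a,c)$.*

*(ii) For $i\ne j$, the tensor $\tau_{ace}=\partial_{i,a}\partial_{j,c}A_e$ is fully symmetric, and its contraction with $p_j-p_i$ is zero. Moreover,*
$$\partial_{i,a}\partial_{j,c}F=\sum_e\tau_{ace}\,(y-p_i)_e .$$

**Proof of Lemma 1:** Put $U_j(p)=F(p;p_j)$. By the product rule, (5) is equivalent to $\nabla_jU_j=A$. If $\pm F$ is continuous and proper in $p_j$, then $\pm U_j$ is convex in $p_j$ with continuous subgradient $\pm A$, so this identity holds. The identity also gives (i).

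By (i), $\tau$ is symmetric in $(a,e)$ and in $(c,e)$, so it is fully symmetric. Differentiating (5), once for player $j$ and once for player $i$, gives
$$\partial_{i,a}\partial_{j,c}B=-\sum_ep_{j,e}\tau_{ace}=-\sum_ep_{i,e}\tau_{ace}.$$
The rest of (ii) follows. □

Part (ii) has a geometric meaning. The marginal effect of $p_i$ does not change when another report moves along a ray from $p_i$.

### 5.2 A Representation of Stationary Payments

A *kernel* is a family $m=(m_\sigma)_{\sigma\in\{\pm1\}^n}$ of distributions on $\Theta$ such that $m_\sigma=0$ for the two constant patterns and $m_{-\sigma}(-\theta)=-m_\sigma(\theta)$. As in Section 4, define
$$C[m](p;y)=\sum_\sigma\int_\Theta\theta(y)\,\mathbf 1\{\operatorname{sgn}\theta(p_j)=\sigma_j\text{ for all }j\}\,m_\sigma(d\theta).$$

Expand $m_\sigma=\sum_{T\subseteq\{1,\dots,n\}}\tilde m_T\prod_{j\in T}\sigma_j$. The parity condition becomes
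$$\tilde m_T(-\theta)=(-1)^{|T|+1}\tilde m_T(\theta).$$
Any coefficients with $|T|\ge2$ and this parity can be completed to a kernel. To do so, choose $\tilde m_\emptyset$ and $\tilde m_{\{1\}}$ so that the even-order coefficients and the odd-order coefficients each sum to zero.

**Proposition 2.** *Every $C[m]$ is stationary. Conversely, every stationary $F$ can be written as*
$$F=C[m]+\sum_{i<j}\chi_{ij}(p_i,p_j)+\sum_i\ell_i(p_i),\tag{6}$$
*where the $\chi_{ij}$ and $\ell_i$ are distributions, affine in $y$, and $\chi_{ij}(q,p)=-\chi_{ij}(p,q)$. If $C[m]$ is a sum of terms that each depend on one report, then $m_\sigma$ is an affine function of $\sigma$.*

The proof needs the following lemma, which is proved in the Appendix. For $\lambda\in\mathbb R^J$, with $J$ a finite set, let
$$\Lambda_T=\prod_{j\in T}\operatorname{pv}\frac1{\lambda_j}\prod_{j\notin T}\delta(\lambda_j),\qquad \Lambda_j'=\frac1{|\lambda_j|}\prod_{l\ne j}\delta(\lambda_l).$$
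Here pv is the principal value and $\delta$ is the Dirac mass. Both expressions are distributions on $\mathbb R^J\setminus\{0\}$.

**Lemma 2.** *Let $Y$ be a manifold, and let $u$ be a distribution on $Y\times(\mathbb R^J\setminus\{0\})$ with $\partial_{\lambda_j}(\lambda_ju)=0$ for all $j\in J$. Then*
$$u=\sum_{\emptyset\ne T\subseteq J}a_T\Lambda_T+\sum_{j\in J}c_j\Lambda'_j$$
*for unique distributions $a_T$ and $c_j$ on $Y$.*

**Proof of Proposition 2:** The case $n=1$ is trivial, so let $n\ge2$. We allow complex coefficients and take real parts at the end. Use the coordinates $z=p_1$ and $v_j=p_j-p_1$ for $j\in J=\{2,\dots,n\}$.

*Step 1: The derivative of a mixture.* For smooth, compactly supported $m$, differentiating the factor $\operatorname{sgn}\theta(p_1)$ gives $\nabla_1C[m]=Q_m\,(y-z)$, where $Q_m$ is the matrix
$$Q_m(z,v)=2\sum_{T\subseteq J}\int_{S^{d-1}}\xi\xi^{\top}\,\tilde m_{T\cup\{1\}}(\xi,\xi\cdot z)\prod_{j\in T}\operatorname{sgn}(\xi\cdot v_j)\,d\xi .\tag{7}$$
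The map $(z,\xi)\mapsto(\xi,\xi\cdot z)$ is a submersion from $D\times S^{d-1}$ onto $\Theta$, so pulling distributions back along it is continuous and injective. Thus (7) extends to all kernels by approximation. In particular, $\nabla_1C[m]$ vanishes at $y=p_1$. The same argument applies to every player, so $C[m]$ is stationary.

*Step 2: Extension along rays.* Let $F$ be stationary, and let $Q=(\partial_{1,a}A_c)$. Then $Q$ is symmetric and $\nabla_1F=Q\,(y-z)$. Since $\partial/\partial z_e=\sum_k\partial_{k,e}$, Lemma 1 gives the following equations.

- (E1) $v_j\cdot\nabla_{v_j}Q=0$.
- (E2) $\partial Q_{ac}/\partial v_{j,e}$ and $\partial Q_{ac}/\partial z_e$ are fully symmetric in $(a,c,e)$.
- (E3) $\partial^2Q/\partial v_{j,a}\partial v_{l,c}$ is symmetric in $(a,c)$.

For a test function $\varphi$ on $D\times(\mathbb R^d)^J$, consider
$$\Big\langle Q,\ \prod_jr_j^{-d}\,\varphi\big(z,(v_j/r_j)_j\big)\Big\rangle .$$
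This is defined for small $r_j>0$. Because $D$ is convex, it remains defined when any $r_j$ is decreased. By (E1), it does not depend on $r$. This extends $Q$ to all $v$, and the extension is invariant under positive dilations of each $v_j$.

Equations (E1)–(E3) persist by scaling. Dilation invariance and a dyadic decomposition in $|v|$ show that $Q$ is tempered in $v$, locally uniformly in $z$. For $F=C[m]$, the extension is (7).

*Step 3: Fourier transform.* Let $\widehat Q(z,\eta)$ be the transform of $Q$ in $v$, and view $\eta=(\eta_j)_{j\in J}$ as a $d\times|J|$ matrix. By (E3), every $2\times2$ minor of $\eta$ annihilates $\widehat Q$.

Where $\eta_{j,a}\ne0$, the minors containing that entry form part of a coordinate system, and their common zeros are the rank-one matrices. A distribution annihilated by some coordinate functions vanishes on every test function that is zero on their common zero set. So, on $\{\eta\ne0\}$, $\widehat Q$ comes from a distribution on the product of $D$ and the manifold of rank-one matrices.

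That manifold is doubly covered by
$$S^{d-1}\times(\mathbb R^J\setminus\{0\})\ni(\xi,\lambda)\mapsto(\lambda_j\xi)_{j\in J}.$$
Hence, on $\{\eta\neq0\}$, $\widehat Q$ is the push-forward of a unique symmetric matrix of distributions $\Gamma(z,\xi,\lambda)$ that is invariant under $(\xi,\lambda)\mapsto(-\xi,-\lambda)$. By uniqueness, the equations for $\widehat Q$ pass to $\Gamma$.

The first half of (E2) gives $\lambda_j(\xi_e\Gamma_{ac}-\xi_a\Gamma_{ec})=0$ for every $j$. Since $\lambda\ne0$, we get $\Gamma=\xi\xi^\top u$, where $u=\operatorname{tr}\Gamma$. The second half of (E2) and dilation invariance then give
$$(\xi_a\partial_{z_e}-\xi_e\partial_{z_a})u=0,\qquad \partial_{\lambda_j}(\lambda_ju)=0.\tag{8}$$
By Lemma 2,
$$u=\sum_{T\neq\emptyset} a_T(z,\xi)\Lambda_T+\sum_j c_j(z,\xi)\Lambda'_j .$$
The invariance of $\Gamma$ gives $a_T(z,-\xi)=(-1)^{|T|}a_T(z,\xi)$.

Each $a_T$ is annihilated by the vector fields in (8). These span the tangent spaces to the fibers of $(z,\xi)\mapsto(\xi,\xi\cdot z)$. The fibers are convex, hence connected, so $a_T$ is the pull-back of a distribution on $\Theta$.

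Up to nonzero constants, the transforms of $\operatorname{sgn}(\xi\cdot v_j)$ and of $1$ are the push-forwards of $\operatorname{pv}(1/\lambda_j)$ and $\delta(\lambda_j)$ under $\lambda_j\mapsto\lambda_j\xi$. For $F=C[m]$, formula (7) therefore gives
$$a_T(z,\xi)=\kappa_T\,\tilde m_{T\cup\{1\}}(\xi,\xi\cdot z),\qquad c_j=0,\tag{9}$$
with constants $\kappa_T\ne0$.

This proves the last assertion of the proposition. If $C[m]$ is a sum of one-report terms, then $Q$ is independent of $v$, so $u=0$. Thus $\tilde m_{T\cup\{1\}}=0$ for every nonempty $T\subseteq J$, and the same holds with any player in the role of player 1.

For general $F$, (9) and the parity of $a_T$ allow us to subtract some $C[m]$ so that every $a_T$ vanishes. Assume that this has been done.

*Step 4: The remainder is pairwise.* A distribution whose transform is supported on $\{\eta=0\}$ is, locally in $z$, a polynomial in $v$. We use this fact twice.

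First, $\lambda_j\lambda_l\Lambda_k'=0$ for $j\ne l$. So $\nabla_{v_j}\nabla_{v_l}Q$ is a polynomial in $v$. It is homogeneous of degree $-2$, hence zero. It follows that $\nabla_1\nabla_j\nabla_lF=0$, and that $\tau=\nabla_{v_j}Q$ depends only on $(z,v_j)$.

Second, each $\Lambda'_k$ is even. So $Q(z,v)-Q(z,-v)$ is a polynomial in $v$. It is odd and homogeneous of degree zero, hence zero. Thus $\tau(z,-v_j)=-\tau(z,v_j)$.

By (E2) and (E1),
$$v_j\cdot\nabla_z\tau_{ace}=\partial_{z_a}\big(v_j\cdot\nabla_{v_j}Q_{ce}\big)=0.$$
Therefore $\tau(q,p-q)=-\tau(p,q-p)$ on $D^2$. By Lemma 1(ii), the mixed Hessian $H_j=\nabla_1\nabla_jF$ is a symmetric matrix that depends only on the reports $p_1,p_j$ and changes sign when they are exchanged.

Let $E_j$ average $p_j$ against a fixed smooth, compactly supported probability density on $D$. A test function on $D$ with integral zero is the divergence of a compactly supported smooth field. Hence $(1-E_1)(1-E_j)(1-E_l)F=0$ for distinct $j,l\in J$. Expanding the identity operator as $\prod_k(E_k+(1-E_k))$ gives
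$$F=E_1F+\ell(p_1)+\sum_{j\in J}F_j(p_1,p_j),$$
where $F_j$ has mixed Hessian $H_j$.

The mixed Hessian of $F_j(p,q)+F_j(q,p)$ is zero, so $F_j$ is antisymmetric up to one-report terms. Finally, $E_1F$ is stationary in the other $n-1$ reports. A kernel for those players is also a kernel for all $n$, so induction on $n$ gives (6). □

### 5.3 From Stationary Payments to Wagering Mechanisms

Sybilproofness concerns profiles with tied reports, and a distribution cannot simply be evaluated at such profiles. We handle this by adding noise.

Let $\mathcal G$ be the open set of invertible affine maps $g$ with $g\Delta\subset D$. For a smooth, compactly supported probability density $\rho$ on $\mathcal G$, define
$$F^\rho(p;y)=\int F(gp_1,\dots,gp_n;gy)\,\rho(g)\,dg .$$
This operation preserves admissible mechanisms and bilateral rules. The identity lies in the closure of $\mathcal G$. As the support of $\rho$ shrinks to it, $F^\rho\to F$ as distributions. The convergence is uniform if $F$ is continuous on $\Delta^n$.

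**Lemma 3.** *There is a linear map $K_b\mapsto K_b^\rho$, from distributions on $\Theta$ to bounded smooth densities, such that $M[K]^\rho=M[K^\rho]$.*

**Proof of Lemma 3:** Write $\theta\circ g=c(g,\theta)\,\theta_g$, where $c>0$ and $\theta_g$ is a bet. Substitution in (3) gives the identity, with
$$\langle K_b^\rho,\psi\rangle=\Big\langle K_b,\int c(g,\theta)\,\psi(\theta_g)\,\rho(g)\,dg\Big\rangle .$$
The map $(g,\theta)\mapsto(\theta,\theta_g)$ is a submersion. So the inner integral equals $\int k(\theta,\theta')\psi(\theta')\,d\theta'$ for a smooth function $k$.

The sets $g\Delta$, for $g$ in the support of $\rho$, lie in one compact subset of $D$. Hence, for $\theta'$ near the closure of $\Theta$, the functions $k(\cdot,\theta')$ are supported in one compact subset of $\Theta$. It follows that $K_b^\rho(\theta')=\langle K_b,k(\cdot,\theta')\rangle$ is smooth and bounded. □

**Lemma 4.** *Let $n$ be even, and let $K_b$ be given at the multiples of $1/n$, with $K_{1/2}=0$. Suppose that $M[K]=0$ in every three-player game whose wager shares are multiples of $1/n$. Then all these $K_b$ vanish.*

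**Proof of Lemma 4:** As a function of the set $S$ of backers, player 1's kernel is $w_1(\mathbf 1\{1\in S\}-\omega_S)K_{\omega_S}$, where $\omega_S=\sum_{j\in S}\omega_j$. By Proposition 2, it is affine in the indicator of $S$. It vanishes at the empty set and at the full set, so its values at the three singletons sum to zero. This says that
$$K_{\omega_1}=\sum_j\omega_jK_{\omega_j}.$$
The same equation for player 2 gives $K_{\omega_1}=K_{\omega_2}$. Taking $\omega_2=1/2$ gives $K_b=0$ for $b<1/2$. The relation $K_{1-b}(-\theta)=K_b(\theta)$ covers the other values of $b$. □

**Proof of Theorem 1:** Let $\Pi$ be admissible. Adding the normality inequalities at the beliefs $p_j$ and $p'_j$ gives (b).

For (a), let $f(p,q;y)=2\Pi_1((p,q),(1,1);y)$, which is a bilateral rule, and let $R=\Pi-P[f]$. Then $R$ is continuous, stationary and budget balanced, and it has properties 1, 4 and 5. It vanishes whenever half of the wagers are on one report and half on another.

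*Equal wagers.* Take $n$ unit wagers, with $n$ even. Apply Proposition 2 to $R_1$, and average over the permutations of players $2,\dots,n$. The antisymmetric terms among these players cancel, leaving
$$R_1=C[m^1]+\sum_{j\ne1}\chi(p_1,p_j)+\ell(p_1)+\sum_{j\neq 1}\ell'(p_j).$$
Add $\ell'(q)-\ell'(p)$ to $\chi(p,q)$ and adjust $\ell$, so that the last sum disappears. By anonymity,
$$R_i=C[m^i]+\sum_{j\ne i}\chi(p_i,p_j)+\ell(p_i),$$
where $m^i_\sigma$ depends only on $\sigma_i$ and on the fraction $b$ of plus signs in $\sigma$.

Budget balance gives $C[\sum_im^i]=-\sum_i\ell(p_i)$. By Proposition 2, $\sum_im^i_\sigma$ is affine in $\sigma$. It is also symmetric and vanishes at both constant patterns, so it is zero. Consequently $\ell=0$, and
$$m^i_\sigma=(\mathbf 1\{\sigma_i=1\}-b)\,K_b$$
for some distributions $K_b$ with $K_{1-b}(-\theta)=K_b(\theta)$.

Weights that do not depend on $b$ turn (3) into a sum of antisymmetric pair terms. We may therefore subtract $K_{1/2}$ from every $K_b$ and absorb the difference into $\chi$. Now $K_{1/2}=0$, and by Lemma 3,
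$$R_1^\rho-M[K^\rho]_1=\sum_{j\ne1}\chi^\rho(p_1,p_j).\tag{10}$$

The left side of (10) is continuous. Applying $E_2\cdots E_n$ shows that $E_2\chi^\rho$ is continuous. Applying $E_3\cdots E_n$ then shows that $\chi^\rho$ is continuous. So (10) holds at every point of $D^n$.

Let half of the players, including player 1, report $p$, and let the others report $q$. The left side of (10) is zero, and the right side is $(n/2)\chi^\rho(p,q)$. Hence $\chi^\rho=0$.

*General wagers.* We have shown that $R^\rho=M[K^\rho]$ pointwise for $n$ unit wagers. By merging and scaling, this holds whenever all wager shares are multiples of $1/n$. Letting $\rho$ shrink to the identity gives $R=M[K]$ for those wagers. By Lemma 4, the weights obtained from $n$ and from any multiple of $n$ agree where both are defined. They therefore form a single family, which proves (a).

*Uniqueness and approximation.* Since $K_{1/2}=0$, the game with two unit wagers determines $f$. That game is obtained from a three-player game by merging. Lemma 4 then shows that the three-player games determine $K$. The approximating mechanisms are $\Pi^\rho=P[f^\rho]+M[K^\rho]$.

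*Sufficiency.* Assume (a) and (b). Each $\Pi^\rho=P[f^\rho]+M[K^\rho]$ has properties 1, 4 and 5, so the limit $\Pi$ has them too. By (a), $\Pi_i$ is stationary. For $j\neq i$, the function $U(p_j)=\Pi_i(p,w;p_j)$ therefore has gradient $A_i$ on $D$, and it is concave by (b). For $p\in D^n$ and $y\in D$,
$$\Pi_i(p,w;y)=U(p_j)+A_i(p)\cdot(y-p_j)\ge U(y).$$
The inequality extends to the boundary by continuity. This is normality, and truthfulness follows. □

**Corollary 1.** *Admissible mechanisms are determined by their three-player games. They are determined by their two-player games if and only if $d=1$.*

**Proof of Corollary 1:** The first statement is part of Theorem 1. The case $d=1$ follows from equation (12) below. For $d\ge2$, let $h$ be a nonzero spherical harmonic of degree four, and set
$$K_b(\xi,t)=c\,\big(1+\varepsilon(b-\tfrac12)^2h(\xi)\big).$$
For small $c>0$ and small $\varepsilon\ge0$, both (4) and the loss bound hold, so $M[K]$ is admissible. With two players, the term containing $\varepsilon$ is a multiple of
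$$\int h(\xi)\int_{\xi\cdot p_2}^{\xi\cdot p_1}(\xi\cdot y-t)\,dt\,d\xi .$$
This is zero, because the inner integral is quadratic in $\xi$. By Lemma 4, however, the three-player games depend on $\varepsilon$. □

## 6 The Case of Binary Events

For $d=1$, the inequalities in Theorem 1 can also be solved, and all weights can be taken to be nonnegative measures. The proofs in this section use only Section 3 and Lemma 1.

**Theorem 2.** *For a binary event, the admissible mechanisms are exactly those of the form*
$$\Pi_i=w_i\int_0^1(y-t)\,\big(\mathbf 1\{p_i>t\}-b(t)\big)\,\mu_{b(t)}(dt),\qquad b(t)=\sum_{j:p_j>t}\omega_j,\tag{11}$$
*where the $\mu_b$, for rational $b\in(0,1)$, are finite atomless nonnegative measures such that:*

*(i) $(1-b)\mu_b$ is nonincreasing in $b$, and $b\mu_b$ is nondecreasing in $b$.*

*(ii) $(1-b)\int t\,d\mu_b\le1$ and $b\int(1-t)\,d\mu_b\le1$ for every $b$.*

*The measures are unique.*

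**Proof of Theorem 2:** Let $\Pi$ be admissible. By Lemma 1(ii), all mixed derivatives of $\Pi_i$ vanish on the convex region $0<p_1<\dots<p_n<1$. So $\Pi_i=\sum_kg_k(p_k)$ there, with each $g_k$ continuous on $(0,1)$. The formula extends to ties, and unanimous profiles give $\sum_kg_k=0$.

Let $p^{(k)}$ be the profile in which the first $k$ players report $p_k$ and the others report $p_{k+1}$. With $G_k=g_1+\dots+g_k$, we have $\Pi_i(p^{(k)})=G_k(p_k)-G_k(p_{k+1})$. Summing over $k$, and using continuity at the endpoints, gives
$$\Pi_i(p)=\sum_{k<n}\Pi_i(p^{(k)})\qquad\text{for }0\le p_1\le\dots\le p_n\le1.\tag{12}$$
After merging, each term on the right is a two-player game.

In such a game, let the higher report $p$ have wager share $b$, and let the lower report be $q$. The same additivity shows that the higher player receives $g(p)-g(q)$, where $g(p)$ is her payoff against the report $0$. The rule $g$ is continuous and proper. By (1) and homogeneity,
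$$g(p)-g(q)=Wb(1-b)\int_q^p(y-t)\,\mu_b(dt)$$
for a unique finite atomless $\mu_b\ge0$. Substituting in (12) gives (11).

Now consider any rule of the form (11). It is continuous, is budget balanced, and has properties 1, 4 and 5. As a function of $p_j$, the payoff $\Pi_i$ equals a constant plus $\int_0^{p_j}(y-t)\,\nu(dt)$. Here $\nu$ is the change in $i$'s position when $j$ switches from laying to backing. Normality means that $\nu\le0$ whenever $j\ne i$.

Condition (i) implies this. Conversely, for $b<b'$, take three players with reports $1,p_j,0$ and shares $b,\ b'-b,\ 1-b'$. Normality for the first and third players gives the two halves of (i).

The loss bound for two players who report $1$ and $0$ is exactly (ii). Conversely, assume (i) and (ii), and define the increasing limits
$$\alpha=\lim_{b\downarrow0}(1-b)\mu_b,\qquad\beta=\lim_{b\uparrow1}b\mu_b.\tag{13}$$
Then $\int t\,d\alpha\le1$ and $\int(1-t)\,d\beta\le1$. Player $i$ loses at most $w_i\int t\,d\alpha$ at outcome $0$, and at most $w_i\int(1-t)\,d\beta$ at outcome $1$. □

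Call $(\alpha,\beta)$ a *budget pair* if $\alpha$ and $\beta$ are atomless nonnegative measures on $(0,1)$, possibly infinite, with the same null sets and with
$$\int t\,d\alpha=\int(1-t)\,d\beta=1.$$
Its *matching mechanism* is (11) with
$$\mu_b=\frac{\alpha}{1-b}\wedge\frac{\beta}{b},$$
where $\wedge$ denotes the minimum of two measures.

In words, at price $t$ each backer asks for $w_i\,\alpha(dt)$ units and each layer offers $w_i\,\beta(dt)$ units. The short side is filled, and the long side is rationed pro rata.

**Theorem 3.** *For a binary event:*

*(a) The admissible mechanisms that no admissible mechanism dominates are exactly the matching mechanisms of budget pairs. Every other admissible mechanism is dominated by one of them.*

*(b) Every weighted-score mechanism is dominated by an admissible mechanism.*

*(c) Among the admissible mechanisms that dominate the Brier betting mechanism, the short-side Brier mechanism dominates all the others.*

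**Proof of Theorem 3:** We first show that $\Pi'$ dominates $\Pi$ if and only if $\mu'\ne\mu$ and $\mu_b'\ge\mu_b$ for all $b$. At $y=p_i$, the integrand of (11) is nonnegative, so larger measures weakly raise every truthful expected payoff. In a two-player game, the two truthful expected payoffs sum to
$$Wb(1-b)(p-q)\,\mu_b([q,p]).$$
This gives the converse, and it gives strictness when $\mu'\ne\mu$.

A matching mechanism has finite $\mu_b$, since $\beta$ is finite on $(0,\frac12]$ and $\alpha$ is finite on $[\frac12,1)$. It satisfies conditions (i) and (ii) of Theorem 2. Because $\alpha$ and $\beta$ have the same null sets, its limits (13) are $\alpha$ and $\beta$ themselves.

Take any nonzero admissible mechanism. By (i), all its measures $\mu_b$ have the same null sets, and so do its limits (13). Also $\mu_b\le\alpha/(1-b)\wedge\beta/b$. Scaling $\alpha$ and $\beta$ up to a budget pair yields a matching mechanism that equals or dominates the given one. Every matching mechanism dominates the zero mechanism.

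Next, suppose that an admissible $\mu'$ lies above the matching mechanism $\mu$ of a budget pair $(\alpha,\beta)$. Its limits satisfy $\alpha'\ge\alpha$ and $\beta'\ge\beta$. The two integral constraints already bind, so $\alpha'=\alpha$ and $\beta'=\beta$. Hence $\mu'_b\le\mu_b$ for all $b$. This proves (a).

A weighted-score mechanism has $\mu_b=\gamma$, and its short-side version has $\mu_b=\gamma/\max(b,1-b)$. The latter dominates the former unless $\gamma=0$, a case already covered. This proves (b).

For the Brier score, $(\gamma,\gamma)$ is a budget pair. Any admissible mechanism with $\mu'_b\ge\gamma$ for all $b$ therefore has $\alpha'=\beta'=\gamma$. It follows that $\mu_b'\le\gamma/\max(b,1-b)$, which proves (c). □

The frontier includes mechanisms that pay long odds. Take $\alpha=dt/t$ and $\beta=dt/(1-t)$. Suppose that a player reports $1$ against a crowd reporting $q>0$, and that the event occurs. As her wager share tends to zero, her gain per dollar tends to $\log(1/q)-1+q$, which is unbounded as $q\to0$. In a weighted-score mechanism, the gain per dollar never exceeds one.

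## 7 Discussion

### 7.1 Three or More Outcomes

For $d\ge2$, the round robin cannot be dropped from Theorem 1. Let $N(u)=\|u\|_4^2$ and
$$f(p,q;y)=\nabla N(p-q)\cdot\Big(y-\frac{p+q}2\Big).$$
This rule is continuous and antisymmetric. With $u=p-q$, Euler's identity and convexity give
$$f=N(u)+\nabla N(u)\cdot(y-q-u)\le N(y-q),$$
with equality at $p=y$. So a small positive multiple of $P[f]$ is admissible. Its game with two equal wagers has a nonzero mixed derivative, because $\nabla N$ is not linear. In that game every $M[K]$ has mixed derivative zero, even when $K_{1/2}\ne0$.

The improvement on weighted scores also extends. Let $p^a$ be the probability that $p$ assigns to outcome $a$. Define the quadratic score at an outcome $x$ by $s_B(p;x)=-\sum_{a=0}^d(p^a-x^a)^2$.

**Proposition 3.** *For any $d$, let $s$ be a continuous scoring rule with values in $[0,1]$ such that $s'=s-\varepsilon s_B$ is proper for some $\varepsilon>0$. Then its weighted-score mechanism is dominated by an admissible mechanism.*

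**Proof of Proposition 3:** Start with the weighted-score formula for $s'$. For each outcome $a$, add $\varepsilon$ times the short-side Brier mechanism for the event $\{a\}$. Proposition 1 gives properties 1–5 and dominance.

For the loss bound, fix an outcome $x$. By normality, $i$'s payoff at $x$ can only fall as the other players switch, one at a time, to the report $x$. It is then
$$w_i(1-\omega_i)\big[s'(p_i;x)-s'(x;x)\big]+\varepsilon\min(w_i,W-w_i)\big[s_B(p_i;x)-s_B(x;x)\big].$$
Both brackets are nonpositive. So this is at least $w_i[s(p_i;x)-s(x;x)]\ge-w_i$. □

### 7.2 What Distinguishes Weighted Scores

Following the corresponding notion of Witkowski et al. (2023), call a mechanism *robustly truthful* if the following holds for all fixed wagers. Whatever joint belief a player holds about the outcome and the other reports, it is optimal for her to report its marginal on the outcome.

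**Theorem 4.** *For any finite number of outcomes, an admissible mechanism is robustly truthful if and only if it is a weighted-score mechanism. An admissible mechanism that is continuously differentiable in the reports on $D^n$ is also a weighted-score mechanism.*

**Proof of Theorem 4:** A weighted-score payoff is a nonnegative multiple of the player's own score plus a term that she cannot affect. So it is robustly truthful.

For the other two claims, take $n$ unit wagers, with $n$ even. We first show that $\Pi_1$ is a sum of one-report terms.

In the differentiable case, the matrix $Q$ of Step 2 is continuous and invariant under dilations. So $Q(z,v)=Q(z,0)$. Taking each player in turn as the base point shows that $\nabla_j\Pi_1$ depends on no report other than $p_j$.

In the robust case, assign a profile $r^x$ of other reports to each outcome $x$. The rule that pays $\Pi_1(q,r^x;x)$ for the report $q$ is then proper, and hence stationary. Compare two assignments that differ only at one outcome $x$. Subtracting their stationarity equations, and dividing by the probability that $q$ assigns to $x$, gives
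$$\nabla_q\big[\Pi_1(q,r;x)-\Pi_1(q,r';x)\big]=0.$$
Thus $\Pi_i=\ell(p_i)+h(p_{-i})$, with $h$ symmetric.

Put $\tilde h(p_{-i})=h(p_{-i})+\sum_{j\ne i}\ell(p_j)/(n-1)$. Budget balance says that $\sum_i\tilde h(p_{-i})=0$. Fix $q_0\in\Delta$, and apply this equation to profiles with $k\le n-1$ reports different from $q_0$. It contains $n-k$ equal terms with $k$ such arguments, and its other terms have $k-1$. Induction on $k$ gives $\tilde h=0$, so $\Pi_1$ is again a sum of one-report terms.

In both cases, anonymity and zero payoffs at unanimous profiles give
$$\Pi_1=\frac1n\sum_j\big(s_n(p_1)-s_n(p_j)\big)$$
for some $s_n$. Dividing the players into two equal blocks shows that $s_n(p)-s_n(q)=f(p,q)$, with $f$ as in Theorem 1. So the single proper rule $s=f(\cdot,q_0)$ works for every even $n$, and hence for all wagers. The loss bound, as $\omega_1\to0$, gives $s(p;x)-s(q;x)\ge-1$. We can therefore shift $s$, outcome by outcome, into $[0,1]$. □

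## 8 Conclusion

Under continuity, the axioms of Lambert et al. describe combinations of round robins and generalized mixtures of fixed-odds markets. Weighted-score mechanisms are the members of this class that remain truthful under correlated beliefs. With immutable beliefs about a binary event, they are all dominated, and the undominated mechanisms fill the short side of every market.

For three or more outcomes, Theorem 1 solves the equality constraints but leaves monotonicity and the loss bound as conditions on the sum $P[f]+M[K]$. We have not determined the Pareto frontier in that case.

## Appendix: Proof of Lemma 2

**Proof of Lemma 2:** In one variable, $\partial_\lambda(\lambda u)=0$ says that $\lambda u$ does not depend on $\lambda$. On the whole line, the solutions are $a\operatorname{pv}(1/\lambda)+c\,\delta(\lambda)$. On an open half-line, they are $a/\lambda$. The coefficients are unique distributions in any remaining variables, and they inherit the equations in those variables.

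For $j\in J$ and $\epsilon=\pm1$, the half-space $\{\epsilon\lambda_j>0\}$ is a product of one half-line and $|J|-1$ lines. Solving one variable at a time gives, on this half-space,
$$u=\sum_{T\ni j}a_T^{j,\epsilon}\Lambda_T,$$
with unique coefficients on $Y$.

Let $l\ne j$. On $\{\epsilon\lambda_j>0,\ \epsilon'\lambda_l>0\}$, the $\Lambda_T$ with $T\supseteq\{j,l\}$ are linearly independent, and the others vanish. Hence $a_T^{j,\epsilon}=a_T^{l,\epsilon'}$ for all distinct $j,l\in T$ and all signs. For $|T|\ge2$, these coefficients therefore have a common value $a_T$.

For $T=\{j\}$, set
$$a_{\{j\}}=\tfrac12\big(a^{j,+}_{\{j\}}+a^{j,-}_{\{j\}}\big),\qquad c_j=\tfrac12\big(a^{j,+}_{\{j\}}-a^{j,-}_{\{j\}}\big).$$
The claimed expansion now holds on every one of the half-spaces, and these cover $\mathbb R^J\setminus\{0\}$. Restricting to the same half-spaces proves uniqueness. □
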